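# The Third-Order Term in the Optimal Smoothing of the Max Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a convex function that is $1$-smooth in the infinity norm can approximate the max function on $\mathbb R^d$. Samakhoana and Grimmer placed the least possible error between $\sim0.407\ln d$ and the value $0.5\ln d$ attained by a centered LogSumExp. We prove that it equals
$$\tfrac12\ln(d/2)+\tfrac14-(\ln d)^{-4+o(1)}.$$
Our two bounds on the last term agree up to a power of $\ln\ln d$. One comes from a controlled martingale and the other from an explicit smoothing.

## 1 Introduction

Let $\sigma_{\max}(x)=\max_i x_i$ on $\mathbb R^d$. A convex function $f$ is a *$\delta$-smoothing* of $\sigma_{\max}$ if $\sup_x|f(x)-\sigma_{\max}(x)|\le\delta$ and
$$\|\nabla f(x)-\nabla f(y)\|_1\le\|x-y\|_\infty\qquad\forall x,y\in\mathbb R^d.$$
The standard example is the centered LogSumExp function $\ln\sum_i e^{x_i}-\frac12\ln d$, which has $\delta=\frac12\ln d$. The size of $\delta$ matters in two settings.

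*(i) In first-order optimization,* smoothing a finite maximum and then accelerating gives an iteration bound whose leading term is proportional to $\sqrt\delta$ [2, 3].

*(ii) In learning and mechanism design,* $\nabla f$ is a Lipschitz rule for turning scores into probabilities, and its expected score is within $2\delta$ of the best score [4].

Let $\delta^\star(d)$ be the infimum of the attainable $\delta$. We work with its dual description on the simplex $\Delta_d$ ([1, Appendix A], via [5, Theorem 5.26]):
$$2\delta^\star(d)=\inf\{\operatorname{Range}(h)\;:\;h\colon\Delta_d\to\mathbb R\text{ is continuous and $1$-strongly convex in }\|\cdot\|_1\}.\tag{1.1}$$
Here $\operatorname{Range}(h)=\max h-\min h$. Up to a constant shift, the smoothing associated with $h$ is $f(x)=\max_{\lambda\in\Delta_d}\langle\lambda,x\rangle-h(\lambda)$.

### 1.1 Our Contributions

Epasto et al. [4] showed that $\delta^\star(d)$ grows logarithmically. The sharpest published estimates we know of are the following.

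**Proposition 1.1** (Samakhoana and Grimmer [1]). *For $d\ge3$,*
$$0.40726\ln d-2\le\delta^\star(d)\le\tfrac12\Big(1+\tfrac1{d(d-2)}\Big)\ln(d-1).$$

We measure $\delta^\star(d)$ against
$$\bar\delta(d):=\tfrac12\ln(d/2)+\tfrac14 .$$
Our main result is a lower bound.

**Theorem 1.1.** *For all sufficiently large $d$,*
$$\delta^\star(d)\ge\bar\delta(d)-\frac{(\ln\ln d)^{100}}{(\ln d)^4}.$$

The value $\bar\delta(d)$ is the error of a corrected entropy. Set $\psi(p)=0$ for $p\le\frac12$, and
$$\psi(p)=p\ln p+(1-p)\ln(1-p)+\ln2-2(p-\tfrac12)^2\qquad\text{for }p\ge\tfrac12 .$$
This function is $C^2$ on $[0,1)$, with $\psi''(p)=\frac1p+\frac1{1-p}-4\ge0$ for $p\geq\frac12$. Define
$$h_0(\lambda)=\psi(1)+\sum_i\big(\lambda_i\ln\lambda_i-\psi(\lambda_i)\big).$$
Then $h_0$ vanishes at the vertices $e_i$ and equals $-2\bar\delta(d)$ at the center $\bar\lambda=(1/d,\dots,1/d)$. By perturbing $h_0$, we show that the exponent $4$ in Theorem 1.1 cannot be increased.

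**Theorem 1.2.** *There is an absolute constant $c>0$ such that for all sufficiently large $d$,*
$$\delta^\star(d)\le\bar\delta(d)-\frac{c}{(\ln d)^4}.$$

Together the theorems give $\bar\delta(d)-\delta^\star(d)=(\ln d)^{-4+o(1)}$. For overestimating smoothings, all errors double. We have not optimized the exponent $100$ or the threshold on $d$. Whether the $\ln\ln d$ factor can be removed remains open.

### 1.2 Related Works

**Optimal Smoothings.** The closest work is [1]. Its lower bound chains smoothness inequalities between points whose gradients approach uniform distributions on nested sets, and it is exact for $d=2,3$. The same authors treat the Euclidean norm in [6].

**Martingales and Strong Convexity.** The link between uniform convexity and martingale inequalities goes back to Pisier [7]. Neyman [8] bounded the one-norm variation of martingales in the simplex by entropy and showed that this has the right order. Ordentlich and Weinberger [9] showed that Pinsker's inequality improves at distributions with no balanced partition. The correction $\psi$ uses the same effect.

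**Coding with Feedback.** Repeatedly splitting a posterior into two halves is the idea of Horstein's scheme [10]. Nearly balanced splits, with a dominant message tested against all the others, appear in [11], and greedy splits appear in [12]. We borrow these moves. Our task is to choose among the many balanced splits so that balance almost always remains possible later.

### 1.3 The Exponent Four as the Cost of Three-Way Ties

This subsection is informal and is not used in the proofs. A martingale running from $\bar\lambda$ to the vertices bounds $\operatorname{Range}(h)$ from below through its quadratic variation in the one-norm. It matches the entropy as long as it moves in directions $w_i=\pm\lambda_i$ whose signs split the mass evenly. Each coordinate is then a geometric Brownian motion. No even split exists once a coordinate exceeds $\frac12$, and $h_0$ accounts for that loss.

The next obstruction is three coordinates near $\frac13$. Three signs never cancel, and this makes $(\lambda_i\lambda_j\lambda_k)^3$ a submartingale. So three coordinates of size $\rho$ cause an expected loss of order $\rho^9$.

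About $1/\rho$ coordinates must reach size $\rho$ before one of them wins, and they do so within a time window of length about $\sqrt{\ln d}$. When $\rho$ is a small multiple of $(\ln d)^{-1/2}$, the window is too short to handle them separately. The total loss should therefore be $\rho^{-1}\rho^9\approx(\ln d)^{-4}$.

## 2 Proof of Theorem 1.1 – A Martingale Lower Bound

Throughout, $d$ is large, $C$ denotes absolute constants, and $D^2h(\lambda)[w]$ is the second derivative of $h$ at $\lambda$ in direction $w$. Set
$$n=\ln d,\quad L=\ln n,\quad K=L^3,\quad\beta=1-1/L,\quad\ell=100L,\quad\eta=n^{-400}.$$
We also fix a step size $\xi>0$ that is sufficiently small in terms of $d$.

Let $h$ be feasible in (1.1), and let $V$ have a smooth density with compact support in the relative interior of $\Delta_d$. For $0<t<1$, the function $(1-t)^{-2}\,\mathbb E\,h((1-t)\lambda+tV)$ is smooth and feasible, with range at most $(1-t)^{-2}\operatorname{Range}(h)$. So we may assume that $h$ is smooth and $\max h=0$. Put $g=h-h_0$. Then $g\le0$ at the vertices, and
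$$\operatorname{Range}(h)\ge-h(\bar\lambda)=2\bar\delta(d)-g(\bar\lambda).\tag{2.1}$$
We must bound $g(\bar\lambda)$ from above. We start with a crude bound valid on the whole simplex.

**Lemma 2.1.** *If a probability vector $\mu$ has all entries at most $\frac12$, there are signs $\epsilon_i\in\{\pm1\}$ such that $s=\langle\epsilon,\mu\rangle$ satisfies $|s|\le\frac13$ and $3s^2\le\|\mu\|_2^2$.*

*Proof.* Place the entries in decreasing order, each on the currently lighter of two sides. Consider the last entry placed on the side that ends up heavier. If it is one of the first two entries, it is alone on its side, so $s=0$. Otherwise $|s|$ is at most that entry, and hence at most the third largest entry. ∎

**Lemma 2.2.** *The function $g$ has the following properties.*

1. *It is convex on each segment joining $e_i$ to a point of $\Delta_d$ with $\lambda_i=\frac12$.*
2. *If $\epsilon\in\{\pm1\}^d$, $s=\langle\epsilon,\lambda\rangle$ and $w_i=\lambda_i(\epsilon_i-s)$, then $D^2g(\lambda)[w]\ge-s^2$.*
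3. *It is at most $1$ on $\Delta_d$.*

*Proof.* (1) Write the segment as $pe_i+(1-p)\lambda'$ with $\lambda'_i=0$ and $p\in[\frac12,1]$. On it, $h_0$ is $2p^2$ plus an affine function of $p$. The second derivative of $h$ is at least $\|e_i-\lambda'\|_1^2=4$.

(2) Summing over the support of $\lambda$, we have $\|w\|_1=\sum_iw_i^2/\lambda_i=1-s^2$. Since $\psi''\ge0$, this gives $D^2g(\lambda)[w]\ge(1-s^2)^2-(1-s^2)\ge-s^2$.

(3) It suffices to show that every maximizer $\lambda$ of $g+\|\cdot\|_2^2$ is a vertex. Part 1 rules out $\frac12<\max_i\lambda_i<1$. If $\max_i\lambda_i\le\frac12$, use the signs of Lemma 2.1 in part 2. The second derivative of $g+\|\cdot\|_2^2$ along $w$ is then at least $-s^2+\frac89\|\lambda\|_2^2>0$, which is impossible at a maximizer. ∎

**A potential for ties.** Let $\nu$ be a vector with between $3$ and $d$ positive entries. Label its largest entry $\nu_1$, and put $A=\sum_i\nu_i$ and $r=A-\nu_1$. Define
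$$\ln\Psi(\nu)=\min_{z>0}H(z),\qquad H(z)=\ln z+\sum_i\phi(\nu_i/z),\qquad\phi(t)=\tfrac13\ln(1+t)+\tfrac16\ln(1+t/K).$$
We have $zH'(z)=1-\sum_i\mu_i$, where
$$\mu_i=\frac{p_i}3+\frac{q_i}6,\qquad p_i=\frac{\nu_i}{\nu_i+z},\qquad q_i=\frac{\nu_i}{\nu_i+Kz}.$$
So the minimizer is the unique $z$ with $\sum_i\mu_i=1$, and it depends smoothly on $\nu$. Unless stated otherwise, we evaluate $\mu,p,q$ at this $z$.

The function $\Phi(y)=\ln\Psi(e^{y})$ has gradient $\mu$ at $y=\ln\nu$. Moving $y$ with velocity $\epsilon$ and $\ln z$ with any velocity $a\in\mathbb R$ gives an upper bound on $\Phi$ that is tight at the starting point. Hence
$$D^2\Phi[\epsilon]\le\sum_iv_i(\epsilon_i-a)^2,\qquad v_i=\tfrac13p_i(1-p_i)+\tfrac16q_i(1-q_i).\tag{2.2}$$
Call $\nu$ *calm* if $\nu_1\le\frac23A$ or $\nu_1\le1/n$.

**Lemma 2.3.** *The following hold.*

1. *$Ar/(2K^2)\le\Psi^2\le4A^2$ and $\mu_1\ge\nu_1/(2\nu_1+2Kr)$.*
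2. *There are signs $\epsilon$, equal to $(1,-1,\dots,-1)$ if $\mu_1>\frac13$, such that*
$$9\langle\nabla\Phi(y),\epsilon\rangle^2+D^2\Phi(y)[\epsilon]\le1+4K^{-1/2}\qquad\text{whenever }\|y-\ln\nu\|_\infty\le\xi .$$
3. *If $\nu$ is calm and $\nu'$ is obtained by appending entries of sum $m$, then $\Psi(\nu')\le\max\{e\Psi(\nu),\,14K(m+1/n)\}$.*

*Proof.* (1) Note that $\frac12\ln(1+t/K)\le\phi(t)\le t/2$. Taking $z=A$ gives $\Psi\le2A$. For every $z$,
$$e^{2H(z)}\ge z^2\prod_i\Big(1+\frac{\nu_i}{Kz}\Big)\ge K^{-2}\sum_{i<j}\nu_i\nu_j\ge\frac{Ar}{2K^2}.$$
At the minimizer, $\frac12\le1-\mu_1=\sum_{i\ge2}\mu_i\le r/(2z)$. Thus $z\le r$, and $\mu_1\ge q_1/2$ gives the last claim.

(2) First take $y=\ln\nu$, and write $s=\langle\mu,\epsilon\rangle$. We use the inequality $q_i(1-p_i)\le1/K$.

Suppose $\mu_1\le\frac13$. Then $q_i\le2(1-p_i)$ for all $i$, so $q_i^2\le2/K$. Expanding gives
$$v_i=\mu_i-3\mu_i^2+\tfrac13p_iq_i-\tfrac1{12}q_i^2\le\mu_i-3\mu_i^2+\mu_i\sqrt{2/K}.$$
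With the signs of Lemma 2.1 and $a=0$ in (2.2), we get $9s^2+\sum_iv_i\le1+\sqrt{2/K}$.

Suppose $\mu_1>\frac13$, and put $\bar p=1-p_1$. Then $2\bar p<q_1$, so $\bar p^2\le1/(2K)$. The signs $(1,-1,\dots,-1)$ give $3|s|=1-q_1+2\bar p\le1$. With $a=-1$ in (2.2), we get
$$9s^2+4v_1\le(1-q_1+2\bar p)+\tfrac43\bar p+\tfrac23q_1\le1+3K^{-1/2}.$$

The sum $\sum_i\mu_i$ is an increasing function of the differences $y_i-\ln z$. Hence the optimal $\ln z$ is $1$-Lipschitz in $y$ for the infinity norm, and all $p_i,q_i$ are uniformly Lipschitz. Both bounds therefore persist, with constant $4$, within distance $\xi$.

(3) If $\nu_1>\frac23A$, then $A\le2/n$. In that case, and also when $A\le6Km$, the bound $\Psi(\nu')\le2(A+m)$ suffices.

Otherwise $\nu_1\le\frac23A$ and $A>6Km$. The entries of $\nu$ then split into two groups, each of sum at least $A/3$. By subadditivity of $t\mapsto t/(t+Kz)$, every $z>0$ satisfies
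$$\sum_i\mu_i\ge\tfrac12\sum_iq_i\ge1-3Kz/A.$$
That is, $H'\le3K/A$. Increasing the old minimizer by $A/(6K)$ gives
$$\ln\Psi(\nu')\le\ln\Psi(\nu)+\tfrac12+3Km/A\le\ln\Psi(\nu)+1.\qquad∎$$

**The martingale.** We construct a martingale $X(t)\in\mathbb R^d_+$ starting at $\bar\lambda$. Its total mass $S=\sum_iX_i$ is allowed to fluctuate slightly. The indices are divided into an *active set* $\mathcal A$, initially $\{1,2,3\}$, and a *reserve* $\mathcal R$ of tiny coordinates used for balancing. From now on, $\nu=(X_i^\beta)_{i\in\mathcal A}$. A state is *admissible* if
$$|S-1|\le0.1,\qquad\max_iX_i\le S/2,\qquad\max_{i\in\mathcal R}X_i\le n^{-30},\qquad\Psi(\nu)\le K^{-2}.$$
The initial state is admissible. At an admissible state, take the signs of Lemma 2.3(2) and set
$$\chi_i=\epsilon_i\quad(i\in\mathcal A),\qquad\chi_i=\chi:=-\frac{\sum_{j\in\mathcal A}\epsilon_jX_j}{\sum_{j\in\mathcal R}X_j}\quad(i\in\mathcal R).$$
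Then $\sum_i\chi_iX_i=0$.

We claim that the reserve has mass at least $\frac14$ and that $|\chi|\le1$. Since $X_i\le X_i^\beta$, this is clear if $A\le\frac18$. If $A>\frac18$, Lemma 2.3(1) gives
$$r\le16K^{-2},\qquad\nu_1\ge100Kr,\qquad\mu_1>\tfrac13.\tag{2.3}$$
Thus only the largest active coordinate has sign $+1$. It is at most $S/2$, and the other active coordinates sum to at most $16K^{-2}$. The claim follows.

Let $B_0,\dots,B_d$ be independent Brownian motions. Starting from an admissible state, one *step* consists of the following four parts.

**(a) Diffuse.** With the $\chi_i$ frozen, run
$$dX_i=X_i\big(\chi_i\,dB_0+(1-\chi_i^2)^{1/2}\,dB_i\big)$$
until time $\xi$ has elapsed or some $\ln X_i$ has moved by $\xi$.

**(b) Jump.** Suppose some $X_i=(1+\omega)S/2$ with $\omega>0$; necessarily $\omega=O(\xi)$. With probability $\omega$, move to $Se_i$ and stop with *success*. Otherwise divide $X_i$ by $1+\omega$ and all other coordinates by $1-\omega$. The jump preserves $S$ and the conditional mean of $X$, and its second outcome restores $\max_iX_i\le S/2$.

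**(c) Merge.** Suppose $\nu$ is calm and at least $\ell$ time has passed since the last merge, counting time $0$ as merge number $0$. Move every $i\in\mathcal R$ with $\tau_i\le\lfloor U(t)\rfloor$ to $\mathcal A$, where $\tau_i$ and $U$ are defined below. This counts as a merge even if no index moves. Let $m_k$ be the sum of $X_i^\beta$ over the indices moved in merge $k$. If $m_1^9+\dots+m_k^9$ would exceed $L^{14}n^{-4}$, cancel the merge and stop.

**(d) Check.** Stop if the state is not admissible, if $t\ge5n$, or if at least $2\ell$ time has passed since the last merge.

Every stop other than success is a *failure*. Apart from jumps, each $\ln X_i+t/2$ moves as a standard Brownian motion, so almost surely there are finitely many steps. The process ends before time $6n$, after fewer than $n$ merges.

To define the merge rule, put $U(t)=\int_0^t(1-\chi^2)\,dt'$, taking $\chi=0$ after the process ends. Knight's theorem [13, Chapter V] states that pairwise orthogonal continuous local martingales, started at zero and with divergent quadratic variations, become independent Brownian motions when time-changed by those variations. Hence
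$$\int_0^t(1-\chi^2)^{1/2}\,dB_i=\tilde B_i(U(t))\qquad(i\ge4)$$
for independent Brownian motions $\tilde B_i$. Set
$$Z_i(u)=d^{-1}e^{\tilde B_i(u)-u/2},\qquad\tau_i=\inf\{u:Z_i(u)=\eta\}.$$
The path of $Z_i$ on $[0,U(t)]$ is known at time $t$, so rule (c) is adapted. Appendix A uses the independence of the $Z_i$ to prove the following.

**Lemma 2.4.** *With probability at least $1-Cn^{-10}$, no reserve coordinate ever exceeds $n^{-30}$ and no merge is cancelled.*

During each step, $\sum_i\chi_iX_i=O(\xi)$. So $S$ is a continuous martingale whose quadratic variation satisfies
$$\frac{d\langle S\rangle}{dt}\le\Big(\sum_i\chi_iX_i\Big)^2+\sum_{i\in\mathcal R}X_i^2\le n^{-29},\qquad\langle S\rangle\le6n^{-28}.\tag{2.4}$$

**Lemma 2.5.** *The probability of failure is at most $CL^{95}n^{-4}$.*

*Proof.* Lemma 2.4 handles two causes of failure. By (2.4) and Doob's inequality, $|S-1|$ exceeds $0.1$ with probability at most $Cn^{-28}$. Three causes remain.

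*The time limit.* Each process $e^{t/8}\sqrt{X_i}$, set to zero upon success, is a supermartingale. Indeed, it is a martingale during (a), and (b) multiplies its mean by at most $\sqrt{1-\omega}$. The sum of these processes starts at $\sqrt d=e^{n/2}$, and $\sum_i\sqrt{X_i}\ge\frac12$ throughout. So time $5n$ is reached without success with probability at most $2e^{-n/8}$.

*A long wait.* Suppose $2\ell$ time passes after a merge at time $T$ with no further merge. Let $t_1$ be the first end of a step at or after $T+\ell$. From $t_1$ on, $\nu$ is not calm at the end of any step. One step changes each entry by a factor $1+O(\xi)$, so the same index $i$ carries more than two thirds of $A$ at all these times.

This index is known at time $t_1$, when $X_i\le1$. At least $\ell-1$ time later it still has $X_i\ge n^{-1/\beta}\ge n^{-2}$. By the same supermartingale, this has conditional probability at most $ne^{-(\ell-1)/8}\le n^{-11}$. Summing over merges gives at most $n^{-10}$.

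*A large potential.* Let $W=\Psi(\nu)^9$, set to zero upon success. We show that $e^{t/L}W$ is a supermartingale between merges.

During (a), $d\ln\nu_i=\beta\epsilon_i\,dB_0-\frac\beta2\,dt$. By Itô's formula and Lemma 2.3(2), the drift of $W$ is
$$\tfrac92\beta W\Big(\beta\big(9\langle\nabla\Phi,\epsilon\rangle^2+D^2\Phi[\epsilon]\big)-1\Big)\le\tfrac92\beta W\big(4L^{-3/2}-L^{-1}\big)\le-W/L .$$

A jump can only be triggered by the largest active coordinate, in a step that began with (2.3). Along the segment joining the values of $\ln\nu$ before and after an unsuccessful jump, we have $\nu_1\ge50Kr$, and hence $\mu_1\ge0.49$. So $\ln W$ increases by at most
$$9\beta\big(-0.49\ln(1+\omega)-0.51\ln(1-\omega)\big)=0.18\beta\omega+O(\omega^2)\le-\ln(1-\omega).$$
This outcome has probability $1-\omega$, so the jump does not increase the mean of $W$.

Let $W_k$ be the value of $W$ just after merge $k$, or zero if that merge does not occur. Merges are at least $\ell=100L$ apart, so Lemma 2.3(3) gives
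$$\mathbb EW_k\le e^{9-100}\,\mathbb EW_{k-1}+(14K)^9\,\mathbb E\big[(m_k+1/n)^9;\text{ merge $k$ occurs}\big].$$
We sum over $k$, using $W_0\le(6d^{-\beta})^9$ and the limit imposed in (c). This gives $\sum_k\mathbb EW_k\le CK^9L^{14}n^{-4}$. Applying the maximal inequality for nonnegative supermartingales after each merge,
$$\mathbb P(\Psi\text{ ever exceeds }K^{-2})\le K^{18}\sum_k\mathbb EW_k\le CL^{95}n^{-4}.\qquad∎$$

**Completing the proof.** Extend $g$ homogeneously by $\hat g(X)=S\,g(X/S)$. For any $\epsilon\in\{\pm1\}^d$, Lemma 2.2(2) at $\lambda=X/S$ gives
$$D^2\hat g(X)[(\epsilon_iX_i)_i]=S\,D^2g(\lambda)[w]\ge-\langle\epsilon,X\rangle^2/S .$$
The covariance rate of the diffusion in (a) is the matrix $(X_iX_j\,\mathbb E\epsilon_i\epsilon_j)_{ij}$, where the $\epsilon_i$ are independent random signs with means $\chi_i$. Averaging over these signs shows that $\hat g(X)$ has drift at least $-\frac1{2S}\,d\langle S\rangle/dt$. By Lemma 2.2(1), jumps do not decrease its mean.

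Since $\frac12\le S\le2$, the process $\hat g(X)+\langle S\rangle$ is therefore a bounded submartingale. At the end, $\hat g(X)\le0$ upon success, and $\hat g(X)\le2$ otherwise by Lemma 2.2(3). Hence
$$g(\bar\lambda)\le2\,\mathbb P(\text{failure})+6n^{-28}\le CL^{95}n^{-4}.$$
Together with (2.1) and (1.1), this proves Theorem 1.1. ∎

## 3 Proof of Theorem 1.2 – A Nearly Matching Smoothing

We add two functions to $h_0$. The first gains curvature wherever more than five coordinates exceed a threshold $\kappa\asymp n^{-1/2}$. The second spends that curvature to raise the value at the center.

Fix $\lambda$ in the relative interior of $\Delta_d$ and a direction $w\ne0$ with $\sum_iw_i=0$. Let $I=\{i:\lambda_i\le\frac12\}$. After permuting coordinates and scaling $w$, assume that $\lambda_1$ is the largest coordinate, that $w_1\ge0$, and that $\sum_{i\in I}|w_i|=\sum_{i\in I}\lambda_i$.

Put $a_i=w_i/\lambda_i$. For $i\in I$, let $\bar a_i=1$ if $a_i\ge0$ and $\bar a_i=-1$ otherwise. If $1\notin I$, let $\bar a_1=a_1$. Finally, set
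$$\theta_i=a_i-\bar a_i,\qquad b=\sum_{i\ge2}\max\{w_i,0\},\qquad Q=D^2h_0(\lambda)[w]-\|w\|_1^2 .$$
Thus $Q$ is the curvature that $h_0$ has to spare.

**Lemma 3.1.** *We have $0\le\bar a_1\le1$ and $Q\ge\sum_i\lambda_i\theta_i^2+b(1-\bar a_1)$.*

*Proof.* The scaling of $w$ gives $\sum_i\lambda_i\theta_i^2=\sum_{i\in I}\lambda_ia_i^2-\sum_{i\in I}\lambda_i$. If $\lambda_1\le\frac12$, then $\bar a_1=\|w\|_1=1$, and the bound on $Q$ is an equality.

Otherwise write $p=\lambda_1$ and $r=1-p$. Then $r=w_1+2b$, so $0\le w_1<p$ and $\|w\|_1=2(w_1+b)$. Using $w_1+b\ge r/2$,
$$\begin{aligned}Q-\sum_i\lambda_i\theta_i^2&=r-\frac{w_1^2}r+4w_1^2-4(w_1+b)^2=4b^2+4b(w_1+b)\frac{p-r}r\\&\ge4b^2+2b(p-r)=2bp(1-a_1)\ge b(1-a_1).\qquad∎\end{aligned}$$

For a three-element set $T\subseteq\{1,\dots,d\}$, write $\lambda_T=\prod_{i\in T}\lambda_i$. Define
$$F(\lambda)=\sum_{|T|=3}(\lambda_T^3+\lambda_T^4).$$
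Given $\kappa>0$, let $N$ be the number of coordinates with $\lambda_i\ge\kappa$.

**Lemma 3.2.** *We have $D^2F(\lambda)[w]\ge\kappa^9(N-5)_+-CQ$.*

*Proof.* The second derivative of $\lambda_T^k$ along $w$ is $\lambda_T^kq_k(a)$, where
$$q_k(a)=k^2\Big(\sum_{i\in T}a_i\Big)^2-k\sum_{i\in T}a_i^2.$$
Let $\theta_T=(\sum_{i\in T}\theta_i^2)^{1/2}$. For $k=3,4$ we have $|q_k(a)-q_k(\bar a)|\le C(\theta_T+\theta_T^2)$. The AM–GM inequality gives $C\lambda_T^3\theta_T\le4\lambda_T^4+C^2\lambda_T^2\theta_T^2$. Also, $\sum_T\lambda_T\theta_T^2\le\sum_i\lambda_i\theta_i^2\le Q$. Therefore
$$D^2F(\lambda)[w]\ge\sum_T\Big(\lambda_T^3q_3(\bar a)+\lambda_T^4\big(q_4(\bar a)-4\big)\Big)-CQ.\tag{3.1}$$

A summand is nonnegative whenever $|\sum_{i\in T}\bar a_i|\ge1$. The only possible exceptions are the sets $T=\{1,j,k\}$ with $\bar a_j=1=-\bar a_k$. Since $\bar a_1^2\ge1-2(1-\bar a_1)$, each of these contributes at least $-50\lambda_T(1-\bar a_1)$.

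When $j\ge2$ and $\bar a_j=1$, we have $1\le2a_j+\theta_j^2$. So the sum of $\lambda_T$ over the exceptional sets is at most
$$\sum_{j\ge2,\ \bar a_j=1}\lambda_j\le2b+\sum_j\lambda_j\theta_j^2 .$$
By Lemma 3.1, their total contribution is at least $-100Q$.

At least $N-1$ indices $i\ge2$ have $\lambda_i\ge\kappa$. As $\binom m3\ge m-2$ for every integer $m\ge0$, these indices contain at least $N-5$ triples on which $\bar a$ is constant. Each such triple contributes at least $72\kappa^9$ to (3.1). ∎

**Lemma 3.3.** *There are absolute constants $c_0>0$ and $C_1\ge1$ such that, for large $d$ and $\kappa=c_0n^{-1/2}$, there is a continuous permutation-invariant function $G$ on $\Delta_d$ with the following properties.*

1. *$G(\bar\lambda)-G(e_1)\ge0.03$.*
2. *For each relative interior point $\lambda$, there is a function $\tilde G\le G$ that is $C^2$ near $\lambda$ and satisfies $\tilde G(\lambda)=G(\lambda)$ and*
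$$D^2\tilde G(\lambda)[w]\ge-C_1\kappa(N-5)_+-CQ.$$

*Proof.* Let $\rho=n^{-1/2}$ and $J=\operatorname{sech}$, so that $|J'|,|J''|\le J\le1$ and $\int_{\mathbb R}J<4$. Fix a smooth $\zeta\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $z\in[-n,n]$, define
$$P(t,z)=t\,\zeta(t/\kappa)\,e^{2\rho^2z}J\big(\rho(\ln t-z)\big),\qquad P(0,z)=0 .$$
We bound $E_i:=P_z(\lambda_i,z)+a_i^2\lambda_i^2P_{tt}(\lambda_i,z)$ from below in three ranges.

For $t<\kappa$,
$$t^2P_{tt}=te^{2\rho^2z}(\rho J'+\rho^2J''),\qquad P_z=te^{2\rho^2z}(2\rho^2J-\rho J').$$
Thus $P_z+t^2P_{tt}\ge\rho^2P$ and $|t^2P_{tt}|\le2\rho P$. For $i\in I$ we have $|a_i^2-1|\le\rho/2+3\theta_i^2/\rho$. So if $\lambda_i<\kappa$, then $E_i\ge-6P\theta_i^2\ge-C\lambda_i\theta_i^2$.

For $\kappa\le t\le2\kappa$ and large $d$, we have $J(\rho(\ln t-z))\le e^{\rho|\ln t|}J(\rho z)\le2J(\rho z)$. Hence $|P_z|+|t^2P_{tt}|\le C\kappa J(\rho z)$. Since $a_i^2\le2+2\theta_i^2$, coordinates in this range satisfy
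$$E_i\ge-C_1\kappa J(\rho z)-C\lambda_i\theta_i^2,$$
where $C_1\geq1$ does not depend on $c_0$. Finally, $E_i=0$ if $\lambda_i>2\kappa$.

Now take $c_0=1/(400C_1)$ and define
$$\Gamma(\lambda,z)=\sum_iP(\lambda_i,z)-5C_1\kappa\int_z^nJ(\rho y)\,dy,\qquad G(\lambda)=\max\Big\{0.05,\ \max_{|z|\le n}\Gamma(\lambda,z)\Big\}.$$
Summing the bounds on $E_i$ and using Lemma 3.1 gives
$$\Gamma_z+D^2_\lambda\Gamma[w]\ge-C_1\kappa(N-5)_+-CQ.\tag{3.2}$$
We have $G(e_1)=0.05$ and $G(\bar\lambda)\ge\Gamma(\bar\lambda,-n)\ge e^{-2}-20C_1c_0>0.08$. This proves part 1.

For part 2, if $G(\lambda)=0.05$, take $\tilde G$ constant. Otherwise take $\tilde G=\Gamma(\cdot,z)$ for a maximizing $z$. Because $\Gamma(\lambda,n)\le e^2J(\sqrt n)<0.05$, this $z$ is less than $n$. Hence $\Gamma_z(\lambda,z)\le0$, and (3.2) gives the claim. ∎

With $\kappa$ as in Lemma 3.3, our regularizer is
$$h=h_0+c_1\big(F+\kappa^8G/C_1\big),$$
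where $c_1>0$ is a small absolute constant. The terms involving $(N-5)_+$ in Lemmas 3.2 and 3.3 cancel, so
$$\liminf_{t\to0}\frac{h(\lambda+tw)+h(\lambda-tw)-2h(\lambda)}{t^2}\ge\|w\|_1^2+(1-Cc_1)Q\ge\|w\|_1^2 .$$
By symmetry and scaling, the outer inequality holds at every relative interior point and for every zero-sum $w$.

A continuous function on an interval is convex if its lower symmetric second derivative is everywhere nonnegative. (After adding any positive multiple of $t^2$, its difference from a chord has no interior maximum.) Applying this to $t\mapsto h(\lambda+tw)-\frac12t^2\|w\|_1^2$ shows that $h$ is $1$-strongly convex on the relative interior, and by continuity on all of $\Delta_d$.

Being convex and permutation invariant, $h$ is largest at the vertices and smallest at $\bar\lambda$. Since $F(e_1)=0\le F(\bar\lambda)$ and $\kappa^8=c_0^8(\ln d)^{-4}$,
$$\operatorname{Range}(h)=h(e_1)-h(\bar\lambda)\le2\bar\delta(d)-\frac{0.03\,c_1c_0^8}{C_1(\ln d)^4}.$$
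By (1.1), this proves Theorem 1.2. ∎

## A Proof of Lemma 2.4 – Concentration of the Reserve

Before success, every reserve coordinate factors as $X_i(t)=Y(t)Z_i(U(t))$, where
$$Y(t)=\exp\Big(\int_0^t\chi\,dB_0-\tfrac12\int_0^t\chi^2\,dt'\Big)\prod_{\text{jumps up to time }t}(1-\omega)^{-1}.$$
When set to zero upon success, $Y$ is a nonnegative martingale. So $\sup_tY\le n^{10}$ with probability at least $1-n^{-10}$.

If the last merge was at time $T$ and $j=\lfloor U(T)\rfloor$, then
$$\mathcal R=\{i\ge4:\tau_i>j\},\qquad j\le6n,\qquad U(t)\in[j,j+3\ell].$$

**Concentration.** Let $\pi(u)$ be the probability that a Brownian motion with drift $\frac12$ has not reached $b:=\ln(d\eta)=n-400L$ by time $u$. For a fixed integer $j$, the processes $\mathbf 1\{\tau_i>j\}Z_i(u)$, $u\ge j$, are independent martingales. By the Cameron–Martin formula, each has mean $\pi(j)/d$. Their second moments at $u=j+3\ell$ sum to at most $e^{3\ell}\eta=n^{-100}$. Denote their sum by $\Sigma_j(u)$.

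Apply Doob's inequality to each of these martingales and to their centered sum. With probability at least $1-Cn^{-19}$, for all integers $0\le j\le6n$ and all $u\in[j,j+3\ell]$,
$$\max_{i:\tau_i>j}Z_i(u)\le n^{-40},\qquad|\Sigma_j(u)-\pi(j)|\le2n^{-40}.\tag{A.1}$$
Also, $\mathbb P(\tau_i<\infty)\le1/(d\eta)$. By Markov's inequality, with probability at least $1-\eta$, at most $n^{800}$ indices have $\tau_i<\infty$.

From now on, assume these two events and the bound on $Y$. Reserve coordinates then never exceed $n^{-30}$. It remains to bound the merges.

**The size of one merge.** Consider merge $k$, whether performed or cancelled, and let it change $j$ to $j'\le j+3\ell$. Just before it, the reserve mass $Y\Sigma_j(U)$ lies in $[\frac15,2]$. By (A.1), we get $\pi(j)\ge n^{-11}$ and $Y\le4/\pi(j)$. So the mass moved is
$$Y\big(\Sigma_j(U)-\Sigma_{j'}(U)\big)\le4\Lambda_k+n^{-20},\qquad\Lambda_k:=\ln\frac{\pi(j)}{\pi(j')}.$$
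Considering $x\ge n^{-1000}$ and $x<n^{-1000}$ separately shows that $x^\beta\le e^{1000}(x+n^{-1000})$. At most $n^{800}$ indices move, so
$$m_k\le C(\Lambda_k+n^{-20}).\tag{A.2}$$

**The hazard rate.** For $j\ge2b$, the Gaussian tail bound gives $\pi(j)\le\exp(-(j/2-b)^2/(2j))$. Since $\pi(j)\ge n^{-11}$ and $j\le6n$, it follows that $j\le2b+23\sqrt{nL}$.

The first-passage density $\varrho=-\pi'$ satisfies
$$\varrho(u)\propto u^{-3/2}e^{-(b-u/2)^2/(2u)},\qquad(\ln\varrho)'(u)=\frac{b^2}{2u^2}-\frac18-\frac3{2u}.$$
This logarithmic derivative is nonnegative for $u\le b$, and at least $-C\sqrt{L/n}$ for $b\le u\le2b+25\sqrt{nL}$. For $u\le j'$, integrating $\varrho$ over $[u,u+\sqrt{n/L}]$ therefore gives $\varrho(u)/\pi(u)\le C\sqrt{L/n}$. Consequently
$$\Lambda_k\le CL^{3/2}n^{-1/2}.$$

The $\Lambda_k$ telescope, and $\pi(j)\ge n^{-11}$ before the final merge, so $\sum_k\Lambda_k\le11L+1$. By (A.2),
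$$\sum_km_k^9\le C\big(L^{3/2}n^{-1/2}\big)^8L=CL^{13}n^{-4}\le L^{14}n^{-4}.$$
Hence no merge is cancelled. ∎
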